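\documentclass[10pt,twocolumn,conference,letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ud}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\K}{{\mathcal K}}

\title{\huge On the gap between trajectory information\\ and power in overdamped feedback engines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The work that a feedback engine draws from one heat bath is limited by the mutual information between its trajectory and its measurement record. We determine by how much this limit can be lowered, up to constant factors, at small information rates. The engine is an overdamped particle in a smooth potential of arbitrary shape and stiffness, chosen as a function of the past record. The sensor reports a smooth monotone function of one coordinate, of bounded slope, in white noise. In natural units, the maximal long-run power at a small information rate $\iota$ is $\iota-\Theta(\iota^3\log(1/\iota))$ on a line and $\iota-\Theta(\iota^3)$ in the plane. The logarithm arises because, on a line, nearby histories of an efficient engine can hardly ever cross.
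\end{abstract}

\section{Introduction}

Szilard's engine turns one bit of knowledge about a molecule into $k_BT\log 2$ of work~\cite{szilard}. Stochastic thermodynamics has made this exchange rate into a general law~\cite{SU}: the work $\W$ spent on a system, its change in free energy $\Delta\F$, and the information $\I$ gathered about it satisfy
\[
\boxed{\W\ge\Delta\F-k_BT\,\I}
\]

Under continuous measurement, $\I$ can be given several meanings. One is the transfer entropy from the particle to the record. Another is the mutual information between the whole trajectory and the whole record, which we call the \emph{trajectory information}. The second exceeds the first by the measurement noise that feedback writes onto the trajectory~\cite{HBS}. Horowitz and Sandberg~\cite{HS} ranked these and other measures and computed them for a linear cooling model; see also~\cite{SDNM}.

Taghvaei, Movilla Miangolarra, Fu, Chen and Georgiou~\cite{TMFCG} obtained a finite-time second law for general potentials and nonlinear sensors, and asked how tight bounds might be achieved outside the linear Gaussian case. Their law and their efficiency are stated with the trajectory information. They evaluate it by Duncan's formula, which under feedback gives only the transfer entropy. The stated law remains true, but its sharpness is then a separate question. Other refinements use optimal transport for bipartite systems~\cite{NI,KTFS}, change the information measure~\cite{AFMU,RBP}, or bound control performance by transfer entropy~\cite{LBEMA}. We know of none that determines how much of the trajectory information can become work at a positive rate.

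We answer this question at small rates, for monotone sensors of bounded slope. Let $\iota$ be the rate of trajectory information, in the time unit set by the sensor and the bath. For a particle on a line, small $\iota$ and a sufficiently long run, every protocol of Section~\ref{sec:model} obeys
\[
\boxed{\W\ge\Delta\F-k_BT\,\I\,\big(1-c\,\iota^2\log\tfrac1\iota\big)}
\]
with an absolute constant $c>0$. A finite-time Szilard engine shows that only the value of $c$ can be improved. If the particle is given a second coordinate, which the sensor does not even see, the logarithm disappears. By comparison, the linear Gaussian engine of~\cite{TMFCG} converts less than $61\%$ of its trajectory information in steady state.

Section~\ref{sec:prelim} collects two facts about families of paths that do not cross, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:line} proves the bound on a line. Section~\ref{sec:power} constructs the matching engines, Section~\ref{sec:gauss} evaluates the linear Gaussian engine, and Section~\ref{sec:end} lists what remains open.

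\section{Preliminaries on ordered families of paths}\label{sec:prelim}

We write $\|\cdot\|$ for the $L^2$ norm on the time interval under discussion, and $C$ for absolute constants that may change from line to line. Two real functions $f,g$ are said to \emph{cross} if
\[
\min\{\|(f-g)_+\|,\|(f-g)_-\|\}>18 .
\]
Set $r_0=1400$.

\begin{proposition}\label{prop:halve}
Let $\Delta\ge r_0$. A finite subset of $L^2$ of diameter at most $\Delta$, with no crossing pair, splits into at most $100$ sets of diameter at most $\Delta/2$.
\end{proposition}

\begin{proof}
Suppose that $101$ members are pairwise more than $\Delta/4$ apart. Every tournament has a Hamiltonian path, so they can be listed as $f_0,\dots,f_{100}$ with $\|(f_i-f_{i-1})_-\|\le18$. The positive parts of these increments have norm at least $\Delta/4-18$ and nonnegative inner products. Hence
\[
\Delta\ge\|f_{100}-f_0\|\ge10(\Delta/4-18)-1800,
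\]
which is false for $\Delta\ge r_0$. So $100$ balls of radius $\Delta/4$ cover the set.
\end{proof}

Now let $S$ be a random element of $L^2[0,\tau]$, and write
\[
\beta(f)=\Prob(\|S-f\|\le r_0).
\]
Fix $R\ge r_0$, $y_0\in\mR$, and a division of $[0,\tau]$ into $J$ equal blocks. Two paths \emph{conflict} if, for some $k\le J$, their restrictions to the first $k$ blocks cross and are within distance $R$. Let $\eta$ be the probability that two independent copies of $S$ conflict. For an integer $j\ge1$, let $\K_j$ consist of all $f$ such that $\|f-y\|\le R/8$ for some $y$ with
\[
y(0)=y_0,\qquad \tau\|\dot y\|\le jR\sqrt J .
\]

\begin{proposition}\label{prop:mass}
There are integers $N_j\le e^{C(j+J+\log R)}$, depending only on $j,J,R$, such that for every integer $M\ge1$,
\[
\Prob\Big(S\in\K_j,\ \beta(S)<\frac1{2M}\Big)\le\frac{2N_j}{M}+M^2\eta .
\]
\end{proposition}

\begin{proof}
By a theorem of Birman and Solomyak~\cite{BS}, for $a\ge1$ the functions on $[0,1]$ with $y(0)=0$ and $\|\dot y\|\le a$ can be covered by $e^{Ca}$ sup-norm balls of radius one. After rescaling, the functions $y$ in the definition of $\K_j$ are covered by $e^{Cj}$ sup-norm balls of radius $(R/8)\sqrt{J/\tau}$. Thus $\K_j$ splits into $e^{Cj}$ parts, each of $L^2$ diameter at most $R/2$ on every block.

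Take a finite subset of one part, free of conflicts. It splits into $100^k$ classes of diameter at most $R/2$ on the first $k$ blocks. Indeed, adding a block raises the diameter of a class to at most $R$, so the class has no crossing pair and Proposition~\ref{prop:halve} applies. After the last block, at most $\log_2R$ further halvings bring the diameters below $r_0$. Every finite conflict-free subset of $\K_j$ therefore splits into $N_j$ classes of diameter at most $r_0$, with $N_j$ as stated.

Draw $M$ independent copies of $S$. With probability at least $1-M^2\eta/2$ no two conflict. In that case at most $N_j$ of them lie in $\K_j$ and have no other copy within $r_0$. By exchangeability,
\[
\E\big[1_{\K_j}(S)(1-\beta(S))^{M-1}\big]\le N_j/M+M^2\eta/2 .
\]
Finally, $(1-\beta)^{M-1}\ge1/2$ when $\beta<1/(2M)$.
\end{proof}

\section{Stochastic thermodynamic model}\label{sec:model}

We use the model of~\cite{TMFCG} in dimension $d\in\{1,2\}$:
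\begin{align*}
\gamma\,\ud X_t&=F(t,X_t,Z)\,\ud t+\sqrt{2\gamma k_BT}\,\ud B_t,\\
\ud Z_t&=S_t\,\ud t+\sigma_v\,\ud V_t,\qquad S_t=h(X^1_t).
\end{align*}
The Brownian motions $B,V$ and the initial point $X_0$ are independent. The density $\mu$ of $X_0$ has finite entropy and finite moments of all orders. The sensor $h$ is smooth, nondecreasing and nonconstant, with bounded derivatives.

A \emph{protocol} is a force $F=-\nabla_xU$ that depends on the record only through $Z_{0:t}$ and uses no other randomness. We require it to be smooth in $x$ with bounded derivatives, and $|F(t,0,Z)|$ to grow at most linearly in $\sup_{s\le t}|Z_s|$. No constant in our results depends on these bounds for $F$.

We choose units in which $k_BT=\gamma=\sigma_v=\sup h'=1$. The unit of time is then
\[
t_*=\frac{\sigma_v}{\sup h'}\sqrt{\frac{\gamma}{k_BT}} .
\]
The heat released during $[0,t_f]$ is $Q(X,Z)=\int F\circ\ud X$. With fixed initial and final potentials, the mean work is
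\[
\W=\E[U_f(X_{t_f})-U_0(X_0)+Q].
\]

Let $\pi_t$ be the density of $X_t$ given $Z_{0:t}$, and let $m_t$ and $\Sigma_t$ be the corresponding mean and variance of $S_t$. Put $v=F-\nabla\log\pi_t$ and $\bar F_t=\E[F(t,X_t,Z)|X_{0:t}]$. With fields evaluated along the trajectory, define
\[
\T=\tfrac12\E\|S-m\|^2,\quad \B=\tfrac14\E\|F-\bar F\|^2,\quad \D=\E\|v\|^2 .
\]
These are the transfer entropy to the record, the transfer entropy back to the particle, and the dissipation. The entropy balance derived in~\cite[Sec.~V]{TMFCG}, whose proof is unchanged for vector states and records, reads
\begin{equation}\label{eq:heat}
\E Q=\mathcal H(X_0)-\mathcal H(X_{t_f}|Z)-\T+\D ,
\end{equation}
where $\mathcal H$ is differential entropy. With $\F$ denoting mean energy minus entropy, this is
\begin{equation}\label{eq:work}
\W=\Delta\F-\T+\I(X_{t_f};Z)+\D .
\end{equation}

From now on $\I$ without arguments is the trajectory information $\I(X_{0:t_f};Z_{0:t_f})$. We also write
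\[
\Lambda(f,Z)=\exp\Big(\int f\,\ud Z-\tfrac12\|f\|^2\Big).
\]

\begin{proposition}\label{prop:split}
We have $\I=\T+\B$. Moreover, $\B$ is the relative entropy of the law of $(X,Z)$ with respect to the \emph{open-loop law}, under which $X$ has the same distribution and $V$ is a Brownian motion independent of $X$. For every sub-probability density $\Xi$ relative to Wiener measure,
\begin{equation}\label{eq:var}
\T\le\E\log\frac{\Lambda(S,Z)}{\Xi(Z)},
\end{equation}
with equality for the density of $Z$.
\end{proposition}

\begin{remark}
This decomposition is known; see~\cite{KZZ,HBS,HS}. Together with~\eqref{eq:work}, it shows that the quantity to be bounded below is $\B+\D$.
\end{remark}

\begin{proof}
Put $\Gamma_F=\exp(\frac12\int F\cdot\ud X-\frac14\|F\|^2)$. By Girsanov's theorem, $(X,Z)$ has density $\Gamma_F\Lambda(S,Z)$ relative to free diffusion from $\mu$ and an independent Brownian record. By the innovation theorem~\cite[Ch.~7]{LS}, the marginals have densities $\Gamma_{\bar F}$ and $\Lambda(m,Z)$. Therefore
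\[
\I=\E\log\frac{\Lambda(S,Z)}{\Lambda(m,Z)}+\E\log\frac{\Gamma_F}{\Gamma_{\bar F}}=\T+\B .
\]
The open-loop law has density $\Gamma_{\bar F}\Lambda(S,Z)$, which gives the second claim. Inequality~\eqref{eq:var} is the nonnegativity of relative entropy.
\end{proof}

\section{Continuous measurements on a line}\label{sec:line}

\begin{proposition}\label{prop:main}
There are absolute constants $c,\iota_0>0$ with the following property. Let $d=1$, and consider any protocol whose rate $\iota=\I/t_f$ satisfies $0<\iota\le\iota_0$ and $t_f\ge(1+\Sigma_0)/\iota^2$. Then
\begin{equation}\label{eq:loss}
\B+\D\ge c\,t_f\,\iota^3\log(1/\iota),
\end{equation}
and consequently
\[
\boxed{\W\ge\Delta\F-\big(\I-\I(X_{t_f};Z)\big)+c\,t_f\,\iota^3\log\tfrac1\iota}
\]
\end{proposition}

\begin{remark}
The bound of~\cite{TMFCG} has, in place of the last term, the squared Wasserstein distance between the end distributions divided by $t_f$. That term vanishes over a closed cycle, whereas ours grows in proportion to the running time.
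\end{remark}

\begin{remark}
The idea is as follows. To gain information steadily, an engine must reorder its possible histories. On a line this takes a decision based on the record, and errors in that decision count toward $\B$. They are rare enough only when the histories are at squared distance of order $\log(1/\iota)$, and separating them that far costs dissipation.
\end{remark}

The proof uses the three estimates that follow.

\subsection{Nearby histories rarely cross}

\begin{proposition}\label{prop:cross}
Consider any protocol on a line, over any interval $[0,\tau]$. If $S,S'$ are independent copies of its signal, then for every $R>0$,
\begin{multline*}
\Prob\big(\|S-S'\|\le R,\ S\text{ and }S'\text{ cross}\big)\\
\le Ce^{R^2/2}(1+\T)\sqrt{\B+\D}.
\end{multline*}
\end{proposition}

\begin{proof}
We may assume $\B+\D\le1$. Let $\epsilon\in(0,1]$ be any upper bound on $\B+\D$, and call an event \emph{rare} if its probability is at most $C(1+\T)\sqrt\epsilon$.

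Add a second record $\ud Z'=S\,\ud t+\ud V'$, and consider three equivalent laws for $(X,Z,Z')$:
\begin{itemize}
\item under $P_1$, the engine is driven by $Z$, and $V'$ is an independent Brownian motion;
\item under $P_2$, the two records exchange roles;
\item under $P_0$, $X$ has the same distribution and $X,V,V'$ are independent.
\end{itemize}
By Proposition~\ref{prop:split} and Pinsker's inequality, $P_1$ and $P_2$ are within $\sqrt\epsilon$ of $P_0$ in total variation. An event that is rare under one law is thus rare under all three.

\emph{Step 1: the heat hardly depends on the record.} Let $G(t,x)=F(t,x,Z)-F(t,x,Z')$. Compare both terms with $\bar F$, which is a functional of $X$ alone. Markov's inequality under $P_1$ and under $P_2$ shows that $\{\|G\|^2>\sqrt\epsilon\}$ is rare.

Under $P_1$, regard $(Z,Z')$ as a single record, with filter $\pi^+$ and velocity $v^+=F-\partial_x\log\pi^+$. Its transfer entropy is at most $2\T$. The heat is unchanged and the final conditional entropy does not increase, so~\eqref{eq:heat} gives $\E\|v^+\|^2\le\D+\T$.

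We use the backward representation of the smoothing law~\cite{AR}. Given $(Z,Z')$, the time reversal of $X$ is a diffusion with noise coefficient $\sqrt2$ and drift
\begin{equation}\label{eq:rev}
-F+2\partial_x\log\pi^+=F-2v^+ .
\end{equation}
Feedback does not affect this representation, because $F$ is a fixed function of $(t,x)$ once the records are given. A Stratonovich integral is half the difference of the It\^o integrals along the path and along its reversal. Hence
\[
Q(X,Z)-Q(X,Z')=\int Gv^+\ud t+\frac{M-M^{\rm rev}}{\sqrt2},
\]
where $M$ and $M^{\rm rev}$ are the end values of a forward and a backward continuous local martingale, each with quadratic variation $\|G\|^2$. Stopping gives
\[
P_1(|M|>\tfrac13,\ \|G\|^2\le\sqrt\epsilon)\le9\sqrt\epsilon,
\]
and likewise for $M^{\rm rev}$. The event $\{\|v^+\|^2>1/(9\sqrt\epsilon)\}$ is also rare. So $|Q(X,Z)-Q(X,Z')|\le1$ outside a rare event.

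\emph{Step 2: the entropy production is small.} Let $\rho$ be the density of $(X_\tau,Z)$ under $P_1$, relative to Lebesgue times Wiener measure, and put
\[
\varsigma(X,Z)=Q(X,Z)+\log\frac{\mu(X_0)\Lambda(S,Z)}{\rho(X_\tau,Z)} .
\]
Under $P_1$ we have $\E\varsigma=\D$, by~\eqref{eq:heat}. We also have $\E e^{-\varsigma}\le1$, a fluctuation relation of the type found in~\cite{SU}. Indeed, $\Gamma_Fe^{-Q}$ is the Girsanov exponential of the reversed path in the reversed protocol, and free diffusion is reversible for Lebesgue measure.

The function $s+e^{-s}-1$ is nonnegative, and at least $1/e$ for $|s|\ge1$. Thus $\{|\varsigma(X,Z)|>1\}$ is rare. By symmetry, so is $\{|\varsigma(X,Z')|>1\}$. Subtracting and using Step~1, we find that outside a rare event
\begin{equation}\label{eq:key}
\Big|\int S\,\ud(Z-Z')-\log\frac{\rho(X_\tau,Z)}{\rho(X_\tau,Z')}\Big|\le3 .
\end{equation}

\emph{Step 3: the end point and the records nearly determine the signal.} Under $P_0$, let $\tilde X$ be a second, conditionally independent draw of $X$ given $(X_\tau,Z,Z')$, with signal $\tilde S$. Applying~\eqref{eq:key} to both draws gives
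\[
\Big|\int(S-\tilde S)\,\ud(Z-Z')\Big|\le6
\]
outside a rare event. Under $P_0$, the process $Z-Z'$ is independent of $(X,Z+Z')$, and hence of $(X,\tilde X)$. Given this pair, the integral is centered Gaussian with variance $2\|S-\tilde S\|^2$. When $\|S-\tilde S\|>9$, its modulus exceeds $6$ with probability at least $1/2$. So $\{\|S-\tilde S\|>9\}$ is rare.

Adjoining a conditionally independent draw to each of two joint laws multiplies their total variation distance by at most three. The same conclusion therefore holds when the construction is made under $P_1$.

\emph{Step 4: order.} Under $P_1$, let $X,X'$ be conditionally independent draws given $(Z,Z')$. Run the reversed diffusion~\eqref{eq:rev} from $X_\tau$ and from $X'_\tau$ with one common, fresh Brownian motion. The drift is locally Lipschitz in $x$ for $t>0$ and $d=1$, so the two solutions never change order. Since $h$ is monotone, neither do their signals.

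By Step~3, these signals are within distance $9$ of $S$ and of $S'$, respectively, outside a rare event. Hence it is rare for $S$ and $S'$ to cross. As before, this transfers to two draws made under $P_0$.

\emph{Step 5: independent copies.} Put $\ell_f=\Lambda(f,z)\Lambda(f,z')$, and let $\bar\ell$ be its average over the law of $S$. The pair $(S,S')$ drawn under $P_0$ has a density with respect to the law of two independent copies. At $(f,g)$ it equals
\[
\int\frac{\ell_f\ell_g}{\bar\ell}\ge\Big(\int\sqrt{\ell_f\ell_g}\Big)^2=e^{-\|f-g\|^2/2},
\]
where the integrals are over two independent Wiener paths and we used the Cauchy--Schwarz inequality. On $\{\|f-g\|\le R\}$ the density is at least $e^{-R^2/2}$, and the claim follows from Step~4.
\end{proof}

\subsection{Tracking the signal}

Write $\langle\cdot\rangle=t_f^{-1}\E\int_0^{t_f}(\cdot)\,\ud t$. For $\lambda>0$, define two processes adapted to the record, both starting at $m_0$, by
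\[
\dot Y=\lambda(m-Y),\qquad \ud\hat m=\lambda(\ud Z-\hat m\,\ud t),
\]
and let $\zeta=S-\hat m$.

\begin{proposition}\label{prop:track}
For $d\in\{1,2\}$ and all $\lambda,\theta>0$,
\begin{align}
\langle\Sigma^2\rangle&\le\Sigma_0/t_f+2\sqrt{\langle\Sigma\rangle\langle|v|^2\rangle},\label{eq:t1}\\
\langle\dot Y^2\rangle&\le\langle|v|^2\rangle+\lambda\langle\Sigma^2\rangle,\label{eq:t2}\\
\langle(\zeta^2-\theta^2)_+\rangle&\le\frac{\Sigma_0}{\lambda t_f}+\frac{2\langle|v|^2\rangle}{\lambda^2}+\frac{C\lambda^4}{\theta^6}.\label{eq:t3}
\end{align}
\end{proposition}

\begin{proof}
Integration by parts against $\pi_t$ gives $\E[F\cdot\nabla\phi+\Delta\phi]=\E[v\cdot\nabla\phi]$, also when $\phi$ depends on the past record. Put $\nu=h'v^1$, so that $|\nu|\le|v|$, and $\bar\nu_t=\E[\nu|Z_{0:t}]$. The filter mean satisfies $\ud m=\bar\nu\,\ud t+\Sigma\,\ud\xi$, where the innovation $\xi$ is a Brownian motion. Therefore
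\[
\tfrac{\ud}{\ud t}\E\Sigma=2\E[(S-m)\nu]-\E\Sigma^2,
\]
which yields~\eqref{eq:t1}. Similarly,
\begin{align*}
\tfrac{\ud}{\ud t}\E(m-Y)^2&=\E[2(m-Y)\bar\nu-2\lambda(m-Y)^2+\Sigma^2]\\
&\le\E[\bar\nu^2/\lambda-\lambda(m-Y)^2+\Sigma^2],
\end{align*}
which yields~\eqref{eq:t2}.

For~\eqref{eq:t3}, let $\psi(s)=s^6/(\theta^6+s^6)$ and $\phi(s)=\int_0^sr\psi(r)\,\ud r$. Then $0\le\phi\le s^2/2$, $\phi''\le7\psi$ and $(s^2-\theta^2)_+\le s^2\psi$. By It\^o's formula,
\[
\tfrac{\ud}{\ud t}\E\phi(\zeta)\le\E\big[(\nu\zeta-\lambda\zeta^2+\tfrac72\lambda^2)\psi(\zeta)\big].
\]
Here $\nu\zeta\psi\le\nu^2/\lambda+\lambda\zeta^2\psi/4$. Treating $\zeta^2\ge14\lambda$ and $\zeta^2<14\lambda$ separately gives $\frac72\lambda^2\psi\le\lambda\zeta^2\psi/4+C\lambda^5/\theta^6$. Integration in time completes the proof.
\end{proof}

\subsection{Information and the mass of small balls}

\begin{proposition}\label{prop:info}
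Consider any protocol on $[0,\tau]$, with $\beta$ as in Section~\ref{sec:prelim}. Let $\hat m$ be any square-integrable process adapted to the record, and $\zeta=S-\hat m$. For every event $A$,
\[
\T\le C+\B+\E\Big[1_A\log\frac1{\beta(S)}\Big]+\E\big[1_{A^c}\|\zeta\|^2\big].
\]
\end{proposition}

\begin{proof}
Let $\Xi_1$ be the average of $\Lambda(f,\cdot)$ over the law of $S$, and use $\Xi=\frac12\Xi_1+\frac12\Lambda(\hat m,\cdot)$ in~\eqref{eq:var}. Note that
\begin{equation}\label{eq:lr}
\log\frac{\Lambda(S,Z)}{\Lambda(f,Z)}=\int(S-f)\,\ud V+\tfrac12\|S-f\|^2 .
\end{equation}

On $A$, keep only the part of $\Xi_1$ that comes from the ball of radius $r_0$ about $S$. Let $\bar S$ be the mean of the law conditioned on this ball. Jensen's inequality gives
\[
\log\frac{\Lambda(S,Z)}{\Xi(Z)}\le\log\frac2{\beta(S)}+\frac{r_0^2}2+\int(S-\bar S)\,\ud V .
\]
Under the open-loop law and given $X$, the last integral is centered Gaussian with variance at most $r_0^2$. By the Donsker--Varadhan inequality, its mean modulus under the true law is at most $\B+\log2+r_0^2/2$.

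On $A^c$, keep only $\Lambda(\hat m,\cdot)$. The logarithm is then at most $\log2+\|\zeta\|^2+\log\mathcal E$, where $\mathcal E=\exp(\int\zeta\,\ud V-\frac12\|\zeta\|^2)$. Finally, $\E(\log\mathcal E)_+\le\E\mathcal E\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Put $L=\log(1/\iota)$ and suppose that~\eqref{eq:loss} fails. We will fix $c\in(0,1)$ small and then take $L$ large; $o(\cdot)$ refers to $L\to\infty$. Since $\I=\T+\B$, we have $\iota/2\le\T/t_f\le\iota$. In particular $\langle\Sigma\rangle\le2\iota$. Also $\langle v^2\rangle\le c\iota^3L$ and $\Sigma_0/t_f\le\iota^2$.

Choose $\lambda=\iota\sqrt L$ and $\theta^2=\iota L^{3/4}$. Proposition~\ref{prop:track} gives $\langle\Sigma^2\rangle\le3\sqrt{cL}\,\iota^2$, and then
\begin{gather}
\langle\dot Y^2\rangle\le4\sqrt c\,\iota^3L,\label{eq:a1}\\
\langle(S-Y)^2\rangle=\langle\Sigma\rangle+\langle\dot Y^2\rangle/\lambda^2\le6\iota,\label{eq:a2}\\
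\langle(\zeta^2-\theta^2)_+\rangle\le(2c+o(1))\iota .\label{eq:a3}
\end{gather}

Divide $[0,t_f]$ into equal windows of length $\tau$, with
\[
n:=\iota\tau\in[L^{1/8},2L^{1/8}].
\]
This is possible because $\iota t_f\ge1/\iota$. Pick a window $[s,s+\tau]$ uniformly at random and condition on $Z_{0:s}$. The window is then an engine in its own right, with initial density $\pi_s$ and its own quantities $\T_w,\B_w,\D_w$. Below, norms refer to the window, and expectations include the choice of window and past record.

Averaging over windows recovers the time averages that define $\T$ and $\D$. For $\B$ it gives at most the time average. Indeed, given $(X_s,Z_{0:s})$ the future is independent of $X_{0:s}$. So $\B_w$ involves the variance of the force given $(X_{0:t},Z_{0:s})$, whose mean is at most that of the variance given $X_{0:t}$. Thus
\begin{equation}\label{eq:win}
n/2\le\E\T_w\le n,\qquad\E(\B_w+\D_w)\le nLe^{-2L}.
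\end{equation}

Apply Section~\ref{sec:prelim} to the conditional law of $S$ in the window, with
\[
R^2=L/2,\qquad J=\lceil c^{1/6}n\rceil,\qquad y_0=Y_s .
\]
Proposition~\ref{prop:cross}, used on each of the $J$ initial segments, gives
\[
\eta\le CJe^{L/4}\min\big\{1,(1+\T_w)\sqrt{\B_w+\D_w}\big\}.
\]
Since $\min\{1,x\}\le\sqrt x$, the Cauchy--Schwarz and Jensen inequalities with~\eqref{eq:win} give
\begin{equation}\label{eq:eta}
\E\eta\le CJe^{L/4}\sqrt{1+n}\,(nLe^{-2L})^{1/4}=e^{-L/4+o(L)} .
\end{equation}

Let $\omega=\tau\|\dot Y\|/(R\sqrt J)$. By~\eqref{eq:a1}, $\E\omega^2\le8c^{1/3}n^2$. Put $M_j=\lceil L^2\rceil N_j$, and let $A$ be the event on which
\[
\|S-Y\|\le\frac R8,\quad \omega\le L^{3/4},\quad\beta(S)\ge\frac1{2M_{\lfloor\omega\rfloor+1}} .
\]
By~\eqref{eq:a2} and Markov's inequality, each of the first two conditions fails with probability $O(n/L)$. When both hold, $S\in\K_{\lfloor\omega\rfloor+1}$. We sum Proposition~\ref{prop:mass} over $j\le L^{3/4}+1$, where $M_j=e^{o(L)}$. By~\eqref{eq:eta}, the third condition alone fails with probability at most $O(L^{-5/4})+e^{-L/4+o(L)}$. Hence $\Prob(A^c)=O(n/L)$.

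It remains to estimate the terms in Proposition~\ref{prop:info}. The definition of $A$ gives
\begin{align*}
\E\Big[1_A\log\frac1{\beta(S)}\Big]&\le C(\E\omega+J+\log L)\\
&\le Cc^{1/6}n+o(n).
\end{align*}
By~\eqref{eq:a3},
\begin{align*}
\E[1_{A^c}\|\zeta\|^2]&\le\tau\theta^2\,\Prob(A^c)+(2c+o(1))n\\
&\le O(n^2L^{-1/4})+2cn+o(n),
\end{align*}
and $n^2L^{-1/4}\le4$. Averaging Proposition~\ref{prop:info} over the windows and using~\eqref{eq:win}, we obtain
\[
n/2\le Cc^{1/6}n+o(n)
\]
with $C$ absolute. This is false once $Cc^{1/6}<1/4$ and $L$ is large, which proves~\eqref{eq:loss}. The bound on the work follows from~\eqref{eq:work} and Proposition~\ref{prop:split}. \hfill$\blacksquare$

\section{Maximal power at a given information rate}\label{sec:power}

Call an operation \emph{cyclic} if $U_f=U_0$, $\mu\propto e^{-U_0}$ and $\Sigma_0\le1$. Then $\Delta\F\ge0$, because equilibrium minimizes the free energy. Define
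\[
\mathcal P_d(\iota)=\limsup_{t_f\to\infty}\ \sup\Big\{\frac{-\W}{t_f}:\ \I\le\iota\,t_f\Big\},
\]
where the supremum is over cyclic operations in dimension $d$, including the choice of $U_0$.

\begin{proposition}\label{prop:power}
There are absolute constants $c,C>0$ such that, for all $\iota>0$ below a threshold that depends only on $h$,
\[
\boxed{\begin{aligned}
c\,\iota^3\log\tfrac1\iota\le\ &\iota-\mathcal P_1(\iota)\le C\iota^3\log\tfrac1\iota\\
2\iota^3\le\ &\iota-\mathcal P_2(\iota)\le C\iota^3
\end{aligned}}
\]
\end{proposition}

\begin{remark}
In both dimensions the efficiency $-\W/\I$ can approach one. On a line our engine decodes each bit reliably before it starts the next. In the plane, wells can pass one another, so the engine can follow a long error-correcting code.
\end{remark}

Both engines come from one construction. It splits a well into $N$ wells, decodes which of them holds the particle, reweights them, and merges them again. The reweighting follows the familiar rule of matching the potential to the post-measurement distribution~\cite{HP}.

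\begin{proposition}\label{prop:code}
Let $y_1,\dots,y_N:[0,\tau]\to\mR^d$ be piecewise linear curves of speed at most $u$, which start at the origin and are pairwise distinct at every $t>0$. Suppose that a decoder recovers each $i$ from $\ud Z=h(y_i^1)\,\ud t+\ud V$ with error probability at most $\delta\in(0,\frac12)$. Put
\[
\varphi=\delta\log(N/\delta)-(1-\delta)\log(1-\delta).
\]
If $\log N+\varphi<2\tau\iota$, then
\[
\mathcal P_d(\iota)\ge\frac{\log N-2\varphi}{2\tau}-u^2 .
\]
\end{proposition}

\begin{proof}
Extend the curves by $y_i(2\tau-t)=y_i(t)$. For a width $w>0$ and weights $\alpha$, let $p_t^\alpha$ be the density of the Gaussian mixture $\sum_i\alpha_i\mathcal N(y_i(t),w^2{\rm Id})$. One cycle uses $U=-\log p^\alpha_t$. On $[0,\tau]$ the weights are uniform. At time $\tau$ the decoder returns $\hat\Theta$ from the record of the current cycle, and on $(\tau,2\tau]$ the weights are
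\[
\alpha_i=\delta/N+(1-\delta)1_{\{i=\hat\Theta\}} .
\]
Each cycle begins and ends in the same harmonic well. We start in equilibrium, run a fixed number of cycles, and let $w\to0$.

\emph{Motion of the wells.} For fixed weights, $\partial_tp+\nabla\cdot(pb)=0$, where $b$ is a convex combination of the $\dot y_i$, so $|b|\le u$. Let $\varrho$ be the law of $X_t$, conditioned on $\hat\Theta$ in the second half of a cycle and unconditioned in the first. Let $K$ be the mean relative entropy of $\varrho$ with respect to $p$, and put $\tilde v=-\nabla\log(\varrho/p)$. Integration by parts gives $\dot\W=\E[b\cdot\tilde v]$ and $\dot K=\E[b\cdot\tilde v-|\tilde v|^2]$. Hence
\begin{equation}\label{eq:stage}
\dot\W+\dot K\le u^2,\qquad\dot K\le u^2/4 .
\end{equation}

\emph{Change of weights.} Let $G=\E\log(p^{\rm new}/p^{\rm old})(X_\tau)$. The logarithm lies between $\log\delta$ and $\log N$. The switch changes $\W$ by $-G$, and $K$ by $\I(X_\tau;\hat\Theta)-G\le\log N-G$. Dropping the conditioning at the end of the cycle does not increase $K$. So one cycle raises $\W+K$ by at most
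\begin{equation}\label{eq:cycle}
2u^2\tau+\log N-2G .
\end{equation}
These estimates also show that $K$ is bounded uniformly in $w$.

\emph{The particle follows one well.} Fix a small $s>0$. Since $K$ is bounded and $p_s$ concentrates on the centers, the distance from $X_s$ to the nearest center tends to zero in probability. On $[s,2\tau-s]$ the centers are uniformly separated. In a fixed neighborhood of $y_i(t)$, the force is $-(x-y_i(t))/w^2$ up to an exponentially small term. Comparison with an Ornstein--Uhlenbeck process shows that the particle stays within $o(1)$ of the same center on this interval, with probability tending to one.

The force differs everywhere from $-x/w^2$ by at most $u\tau/w^2$, so $\E|X_t|^4$ is bounded uniformly in $t$ and $w\le1$. Let $\Theta$ index the center nearest to $X_\tau$. As $s$ was arbitrary,
\[
\E\|X-y_\Theta\|^2\to0
\]
over the cycle. In the first half of the cycle, $V$ is independent of $X$. Thus $\Prob(\hat\Theta\ne\Theta)\le\delta+o(1)$, and
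\[
G=\E\log(N\alpha_\Theta)+o(1)\ge\log N-\varphi-o(1).
\]
Since $K$ starts at zero and is nonnegative, \eqref{eq:cycle} shows that the work output per cycle is at least $\log N-2\varphi-2u^2\tau-o(1)$.

\emph{Information.} The contribution of a cycle to $\T$ can only grow if earlier records are ignored. Apply~\eqref{eq:var} to that cycle with $\Xi=N^{-1}\sum_i\Lambda(h(y_i^1),\cdot)$, and keep the term $i=\Theta$. The stochastic integral in~\eqref{eq:lr} has mean zero, by independence on the first half and adaptedness on the second. The contribution is therefore at most $\log N+o(1)$.

Only the second half of a cycle contributes to $\B$. By the Girsanov computation of Proposition~\ref{prop:split}, its contribution is the mutual information between $\hat\Theta$ and that half of the trajectory, given the earlier trajectory. This is at most the entropy of $\hat\Theta$ given $\Theta$, which is at most $\varphi+o(1)$ by Fano's inequality. So $\I\le\iota t_f$ for small $w$. The number of cycles was arbitrary, and the claim follows.
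\end{proof}

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:power}.} We begin with the lower bounds on the gap. On a line, an operation of rate below $\iota/2$ has power at most $\iota/2$. For a rate in $[\iota/2,\iota]$, Proposition~\ref{prop:main} applies once $t_f\ge8/\iota^2$.

In the plane, put $a=\T/t_f\le\iota$. Then~\eqref{eq:t1} gives $4a^2\le1/t_f+2\sqrt{2a\D/t_f}$, whence $\D/t_f\ge2a^3-a/t_f$. By~\eqref{eq:work}, the power is at most $a-2a^3+a/t_f$. The function $a-2a^3$ increases for small $a$, so $\mathcal P_2(\iota)\le\iota-2\iota^3$.

For the constructions, place the origin so that $h'\ge1/2$ near it. On a line, take $N=2$, $y_\pm(t)=\pm ut$, and, with $L=\log(1/\iota)$,
\[
\delta=\iota^3,\qquad\tau=\frac{\log2+2\varphi}{2\iota},\qquad u^2=\frac{72L}{\tau^3}.
\]
Since $u\tau\to0$ as $\iota\to0$, the two signals are at squared distance at least $u^2\tau^3/3=24L$. The likelihood ratio test errs with probability at most $e^{-24L/8}=\delta$. As $\varphi=O(\iota^3L)$, Proposition~\ref{prop:code} gives
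\[
\mathcal P_1(\iota)\ge\iota-2\varphi/\tau-u^2\ge\iota-C\iota^3L .
\]

In the plane, divide $[0,\tau]$ into $k$ slots of length $\Delta$. In each slot the first coordinate makes a triangular excursion from zero, up or down, at speed $\Delta^{-3/2}$. For large $\Delta$ the two possible signals are at squared distance at least $1/12$. Deciding each slot separately yields a binary symmetric channel whose capacity exceeds an absolute constant $r>0$.

Shannon's theorem~\cite{CT} provides $N=\lceil e^{rk}\rceil$ codewords with maximal error at most $\delta$, where $\delta\to0$ as $k\to\infty$. Then $\varphi/k\to0$. Give the $i$th curve the second coordinate $(i/N)\Delta^{-3/2}t$. The curves are distinct at all positive times, and we may take $u^2=2\Delta^{-3}$. For every $\Delta>r/(2\iota)$, Proposition~\ref{prop:code} with $k\to\infty$ gives $\mathcal P_2(\iota)\ge r/(2\Delta)-2\Delta^{-3}$. Hence $\mathcal P_2(\iota)\ge\iota-16\iota^3/r^3$. \hfill$\blacksquare$

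\section{Linear Gaussian setting}\label{sec:gauss}

Take $d=1$ and $h(x)=x$. In steady state, the optimal moving trap of~\cite[Sec.~VI]{TMFCG} is $U=\frac q2(x-m_t)^2$ with constant stiffness $q>0$. Let $a$ be its transfer entropy rate.

\begin{proposition}
This engine has steady-state power $a-2a^3$ and trajectory information rate $(1+2a^2)/\sqrt8$. Their ratio is at most
\[
2\Big(\frac{\sqrt5-1}2\Big)^{5/2}\approx0.6006,
\]
and it tends to zero as $q\to\infty$.
\end{proposition}

\begin{remark}
In our units, $q\to\infty$ is the limit of weak measurements. The efficiency computed in~\cite{TMFCG} is the ratio of power to transfer entropy, $1-2a^2$, which tends to one in this limit. The example also shows that, at a given transfer entropy rate, the dissipation alone carries no logarithm.
\end{remark}

\begin{proof}
The Kalman--Bucy variance satisfies $\Sigma^2+2q\Sigma=2$, and $a=\Sigma/2$. So $v=(1/\Sigma-q)(x-m)=a(x-m)$, and the dissipation rate is $a^2\Sigma=2a^3$. The power follows from~\eqref{eq:work}.

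To find $\B$, we filter $m$ from the trajectory, using
\begin{align*}
\ud m&=\Sigma(X-m)\,\ud t+\Sigma\,\ud V,\\
\ud X&=q(m-X)\,\ud t+\sqrt2\,\ud B .
\end{align*}
The steady error variance $s$ solves $q^2s^2/2+2\Sigma s=\Sigma^2$, and $\B$ grows at rate $q^2s/4$. The total information rate is therefore
\[
\frac\Sigma2+\frac{q^2s}4=\frac12\sqrt{\Sigma^2+\frac{q^2\Sigma^2}2}=\frac{1+2a^2}{\sqrt8}.
\]
With $y=2a^2\in(0,1)$, the ratio is $2\sqrt y\,(1-y)/(1+y)$. It is largest at $y=\sqrt5-2$, where it has the stated value. Finally, $y\to0$ as $q\to\infty$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For monotone sensors and small information rates, the second law with trajectory information can be improved by a term of order $\iota^3\log(1/\iota)$ per unit time on a line, and of order $\iota^3$ in the plane. In neither case can it be improved by more. We have not optimized the constants, and the $c$ and $\iota_0$ given by the proof are very small. The sharp constants and the full curves $\mathcal P_d$ remain open. Our lower bound does not cover nonmonotone sensors or controllers with private randomness. Our engines use very narrow wells, so a limit on stiffness may change the answer.

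\end{document}
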